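# Induction by Transfinite Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Osherson proved that segmental enumerative induction solves every solvable first-order problem, using a list of universal formulas of length at most $\omega$. We show that the list can be drawn from any class of universal formulas whose conjunctions yield all universal formulas, with only finitely many entries false in any environment for the problem. We then take up their three open questions. For the language of one binary predicate, we construct a decidable (though artificial) class of formulas on which segmental induction solves every solvable problem, and on which every countable ordinal is the least length needed for some problem. For every countable language, we characterize the problems solved by discrete induction on arbitrary formulas. When discrete induction succeeds and the propositions are elementary, length $\omega$ suffices. In general it does not: with one binary predicate, every countable ordinal again occurs.

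## 1 Introduction

Suppose that Nature picks a finite set and shows you its members, with repetitions, while you try to guess its size. You can write down the sentences "there is at most one thing," "there are at most two things," and so on, and always follow the first that has not been refuted. Your list has length $\omega$. Nothing stops you from using a longer well ordering, with some hypotheses waiting behind infinitely many others. Is there ever a reason to do so?

[Martin & Osherson, 2001] study two ways of using such a list within the first-order version of the paradigm of [Gold, 1967]. A *discrete* scientist follows the first formula that, together with the data, determines an answer. A *segmental* scientist pools the unrefuted formulas of an initial segment. The *$X$-type* of a problem is the least length of a successful list drawn from the class $X$. Their main theorem is that every solvable problem has segmental $\forall$-type at most $\omega$. The discrete $\forall$-type, if defined, obeys the same bound. They close with three questions.

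1. Which problems have a discrete type when all formulas are allowed?
2. Is that type always at most $\omega$?
3. Is there a class $X$ that gives a segmental type to every solvable problem, with a rich range of types?

Section 3 strengthens their main theorem. Universal clauses suffice, as does any class of $\forall$ formulas that generates the $\forall$ formulas by conjunction. Moreover, only finitely many listed formulas need be false in any environment for the problem. Section 4 answers the existence question 3 for the language of one binary predicate. A single decidable class retains maximum inductive competence and has every countable ordinal among its types. The class is built for the purpose, and we do not claim that it is natural. Section 5 answers question 1 by means of an ordinal rank, and answers question 2 affirmatively for elementary propositions. Section 6 shows that the general answer to question 2 is negative. With one binary predicate, every countable ordinal is a discrete type, already for $\forall\exists$ formulas.

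We know of no earlier answers to these questions. Enumeration is compared with belief revision in [Martin & Osherson, 2002]. [Baltag *et al.*, 2016] order worlds instead of formulas, and show that conditioning solves every solvable problem provided ill-founded orderings are allowed. [Bazhenov *et al.*, 2020] characterize learnable families of structures by infinitary sentences, without reference to lists.

## 2 Preliminaries

The definitions in this section come from [Martin & Osherson, 1998, 2001]. We cite the latter paper as MO, following the numbering of its manuscript of March 23, 2000.

### 2.1 Problems and scientists

Fix a countable vocabulary **Sym** and variables $v_0,v_1,\ldots$. The set of first-order formulas with identity is $\mathcal L_{form}$, and $N=\{0,1,\ldots\}$. All structures are countable. A set of formulas is *satisfiable in* $\mathcal S$ if some assignment to $\mathcal S$ makes it true. We freely replace formulas by logically equivalent ones. In particular, the $\forall$ formulas are closed under $\wedge$ and $\vee$.

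A *proposition* is a nonempty class of structures, and a *problem* $\mathbf P$ is a collection of disjoint propositions. We write $W$ for $\bigcup\mathbf P$. An assignment $h$ to $\mathcal S$ is *full* if it is onto. An *environment* for $\mathcal S$ and $h$, with $h$ full, is an enumeration $e$ of the basic (atomic or negated atomic) formulas true under $h$. It is *for* $P$ if $\mathcal S\in P$, and *for* $\mathbf P$ if $\mathcal S\in W$. Its first $k$ entries form $e[k]$, and *SEQ* is the set of all such finite sequences. We identify $\sigma\in SEQ$ with the conjunction of its entries, or with $v_0=v_0$ if there are none.

A *scientist* is a partial map $\Phi$ from *SEQ* to classes of structures. It *solves* $\mathbf P$ if, for every $P\in\mathbf P$ and every environment $e$ for $P$, $\Phi(e[k])=P$ for cofinitely many $k$. In a solvable problem, therefore, no environment is for two propositions, and isomorphic members of $W$ lie in the same proposition.

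### 2.2 Enumerative induction

(1) DEFINITION: Let $\mathbf P$ be a problem and $O$ a well ordering of a set of formulas.

(a) A formula or set of formulas *selects* $P\in\mathbf P$ if it is satisfiable in some member of $P$ and in no member of $W-P$.

(b) $\Delta[\mathbf P,O](\sigma)$ is the proposition selected by $\sigma\wedge\psi$, for the first $\psi\in O$ such that $\sigma\wedge\psi$ selects a proposition.

(c) For a nonempty initial segment $\mathbf s$ of $O$ (possibly all of $O$), $satform(\mathbf s,\sigma)$ is the set of consistent formulas $\sigma\wedge\psi$ with $\psi\in\mathbf s$. We put $\Psi[\mathbf P,O](\sigma)=P$ if some such set selects $P$. Since the sets are nested, there is at most one such $P$.

(d) The *discrete $X$-type* of $\mathbf P$ is the least order type of a well ordering $O$ of a subset of $X$ such that $\Delta[\mathbf P,O]$ solves $\mathbf P$. The *segmental $X$-type* is defined likewise from $\Psi$.

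Each of these is undefined if nothing meets its description. In the lists we construct, only the first occurrence of a formula is kept.

### 2.3 Universal formulas and tip-offs

Under a full assignment every counterexample is named by variables. This gives the following fact, which we often use tacitly.

(2) LEMMA: Let $e$ be an environment for $\mathcal S$ and $h$. A $\forall$ formula is true under $h$ iff it is consistent with every $e[k]$.

A *$\pi$-set* is a nonempty set of $\forall$ formulas with finitely many free variables in all. We state the characterization of [Martin & Osherson, 1998, Sec. 3.2] with the tip-offs of all propositions pooled.

(3) THEOREM: $\mathbf P$ is solvable iff there is a countable collection $\Pi$ of $\pi$-sets such that:

(a) every full assignment to a member of $W$ satisfies some member of $\Pi$;

(b) no member of $\Pi$ is satisfiable in members of two distinct propositions of $\mathbf P$.

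We call such a $\Pi$ a *tip-off family*.

Finally, fix an enumeration of the atomic formulas. A *cell* of length $n$ is a sequence whose $i$th entry, for $i<n$, is the $i$th atomic formula or its negation. A full assignment makes exactly one cell of each length true, and these cells are the initial segments of an environment.

## 3 Lists with finitely many false entries

The proof of MO's Proposition (44) forms disjunctions over the first few $\pi$-sets of a tip-off family. We borrow that device and add quantifier-free antecedents. These make almost all the formulas for a refuted $\pi$-set vacuously true.

(4) LEMMA: Let $F$ be a class of $\forall$ formulas that includes the quantifier-free formulas and is closed under $\wedge$ and $\vee$. Let $\Pi$ be a countable collection of $\pi$-sets included in $F$. Then there is $Y\subseteq F$, containing $v_0=v_0$, with the following property. Let $e$ be an environment for $\mathcal S$ and $h$, where $h$ satisfies some member of $\Pi$, and let $Y_h$ be the set of members of $Y$ true under $h$. Then:

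(a) $Y-Y_h$ is finite, so for cofinitely many $k$ the members of $Y$ consistent with $e[k]$ are exactly those of $Y_h$;

(b) for cofinitely many $k$, $Y_h\cup\{e[k]\}$ is equivalent to a $\pi$-set and implies a member of $\Pi$.

*Proof:* Discard the unsatisfiable members of $\Pi$. If none remain, take $Y=\{v_0=v_0\}$. Otherwise list them as $\pi_i=\{\varphi_i^n\mid n\in N\}$, $i\in N$, allowing repetitions. Put
$$\theta_i^n=\bigvee_{j\le i}\ \bigwedge_{m\le n}\varphi_j^m,\qquad \Theta_i=\{\theta_i^n\mid n\in N\}.$$
An assignment satisfies $\Theta_i$ iff it satisfies one of $\pi_0,\ldots,\pi_i$. Let $q_i^n$ be the disjunction of the cells of length $n$ consistent with $\Theta_i$, and put
$$Y_i=\{q_i^n\to(q_i^{n+1}\wedge\theta_i^n)\mid n\in N\}.$$
Since $q_i^0$ is valid and $\Theta_i$ implies every $q_i^n$, the set $Y_i$ is equivalent to $\Theta_i$. Let $Y=\{v_0=v_0\}\cup\bigcup_iY_i$.

Let $j$ be least such that $h$ satisfies $\pi_j$. Then $\pi_j$ implies $Y_i$ for all $i\ge j$. By (2), some true cell $c$, of length $m$ say, is inconsistent with every $\Theta_i$, $i<j$. So $c$ implies $\neg q_i^n$ whenever $i<j$ and $n\ge m$. Hence $\pi_j\cup\{c\}$ implies every member of $Y$ outside some finite set $Z$. This proves (a).

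Once $e[k]$ includes $c$, the set $Y_h\cup\{e[k]\}$ implies both $\Theta_j$ and $c$, and hence $\pi_j$. It is therefore equivalent to $\pi_j\cup(Z\cap Y_h)\cup\{e[k]\}$. This proves (b). ■

(5) THEOREM: Let $X$ be a class of $\forall$ formulas such that every $\forall$ formula is equivalent to a conjunction of one or more members of $X$. For every solvable $\mathbf P$ there is $Y'\subseteq X$ such that:

(a) every full assignment to a member of $W$ falsifies only finitely many members of $Y'$;

(b) $\Psi[\mathbf P,O]$ solves $\mathbf P$ for every well ordering $O$ of $Y'$.

In particular, the segmental $X$-type of $\mathbf P$ is at most $\omega$.

*Proof:* Apply (4) to a tip-off family $\Pi$. Obtain $Y'$ by replacing each member of $Y$ with finitely many conjuncts from $X$. Then (a) follows from (4)a.

Let $e$ be an environment for $\mathcal S\in P$ and $h$. By (a), for cofinitely many $k$ the members of $Y'$ consistent with $e[k]$ are exactly the true ones. Then $satform(O,e[k])$ is true under $h$ and implies $Y_h\cup\{e[k]\}$. By (4)b and (3)b, it selects $P$ for cofinitely many $k$. ■

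The theorem applies, for example, to universally quantified disjunctions of basic formulas. Part (b) with $X=\forall$ is MO's Proposition (44).

## 4 Transfinite segmental types

Theorem (5) rules out the obvious ways of thinning the $\forall$ formulas to obtain long lists. Nevertheless, maximum competence does not force any countable bound on types.

(6) THEOREM: Suppose that **Sym** consists of a binary predicate $R$. There is a decidable $X^*\subseteq\mathcal L_{form}$ such that:

(a) every solvable problem has a segmental $X^*$-type;

(b) every countable ordinal is the segmental $X^*$-type of some problem.

Fix a computable ordering $\prec$ of $N$ isomorphic to the rationals. The plan is to set the scientist one task for each $n\in N$, while a linear order in the problem codes a set $r\subseteq N$. She must list her formulas for the tasks in $r$ according to $\prec$, unless her list exhibits an infinite descending sequence in $r$. One of these courses is always open. If $r$ is well ordered, only the first is.

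We view structures as directed graphs and write $\sqcup$ for disjoint union. Let $\iota$ be the sentence $\exists xRxx$.

### 4.1 The tasks

Let $\mathcal A_n$ be the disjoint union of:

- a directed cycle of length $2n+3$;
- a directed cycle of length $2m+4$ for each $m<n$ with $n\prec m$;
- $n$ isolated points.

Let $\mathcal B_n$ be $\mathcal A_n$ with one more isolated point. Neither has loops. Because of the odd cycle, $\mathcal A_n$ embeds in $\mathcal B_m$ only if $m=n$. The $n$th task is to exclude $\mathcal B_n$ while retaining $\mathcal A_n$.

Let $\chi_n$ be a sentence true just in the copies of $\mathcal B_n$. Let $\nu_n$ be the $\forall$ sentence "$\mathcal A_n$ does not embed." Let $\eta_m$ say that there is a directed cycle of length $2m+4$, or of length $2n+3$ for some $n<m$ with $n\prec m$. Then $\eta_m$ is true in $\mathcal A_n$ iff it is true in $\mathcal B_n$ iff $n\prec m$.

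Call a $\forall$ formula $\varphi$ *neutral* if, for all $n$ and all assignments $g$ to $\mathcal A_n$, $\mathcal A_n\models\varphi[g]$ implies $\mathcal B_n\models\varphi[g]$. The neutral formulas include the quantifier-free ones and are closed under $\wedge$ and $\vee$.

(7) LEMMA:

(a) Neutrality of prenex $\forall$ formulas is decidable.

(b) For every countable collection $\Pi$ of $\pi$-sets there is a countable collection $\Pi'$ of $\pi$-sets of neutral formulas with two properties. Every full assignment that satisfies a member of $\Pi$ satisfies a member of $\Pi'$. Each member of $\Pi'$ either implies a member of $\Pi$ or, for some $n$, is satisfiable only in copies of $\mathcal A_n$ and $\mathcal B_n$.

*Proof:* Let $\varphi$ be prenex, with $n(\varphi)$ variables in all. The implication defining neutrality holds for every $n\ge n(\varphi)$. Indeed, a counterexample in $\mathcal B_n$ that uses the extra point leaves some isolated point of $\mathcal A_n$ unused, and the two can be exchanged. Only finitely many checks remain, which gives (a).

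For (b), let $\Pi'$ consist of the following sets:

(i) $\{\varphi\wedge\nu_0\wedge\cdots\wedge\nu_{n(\varphi)}\mid\varphi\in\pi\}$, for $\pi\in\Pi$;

(ii) $\{\varphi\wedge\delta\mid\varphi\in\pi\}$, for $\pi\in\Pi$ and quantifier-free $\delta$ satisfiable in no $\mathcal A_n$;

(iii) $\{\delta\wedge\varepsilon_n\}$, where the quantifier-free $\delta$ says that certain variables list a copy of $\mathcal A_n$, and the $\forall$ sentence $\varepsilon_n$ is true just in the structures embeddable in $\mathcal B_n$.

A formula in (i) is false in $\mathcal A_n$ for $n\le n(\varphi)$, and for larger $n$ each conjunct passes from $\mathcal A_n$ to $\mathcal B_n$. A formula in (ii) is false in every $\mathcal A_n$. A formula in (iii) is false in $\mathcal A_m$ for $m\ne n$, and passes from $\mathcal A_n$ to $\mathcal B_n$. So all are neutral, and the second property is clear.

For the first property, let a full assignment to $\mathcal S$ satisfy $\pi\in\Pi$. If no $\mathcal A_n$ embeds in $\mathcal S$, use (i). If some $\mathcal A_n$ embeds properly, use (ii), with $\delta$ describing a copy of $\mathcal A_n$ and one further point. Otherwise $\mathcal S\cong\mathcal A_n$ for some $n$, and (iii) applies. ■

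### 4.2 Commitments

Let $\kappa$ say that $R$ is a reflexive linear order without endpoints that has a *run*. A run is a nonempty open interval $(a,b)$ in which every point has an immediate successor in $(a,b)$. A *$j$-block* is a set of $j$ consecutive points whose first has no immediate predecessor and whose last has no immediate successor. Coding by block sizes is a standard device in the study of linear orders. We use it as follows.

- $\mu_n$ says that there is a $(3n+3)$-block.
- $bit_k(x)$ says that some $(3k+1)$-block lies to the right of $x$ with no $(3k+2)$-block in between.
- $\kappa_k$ says that $\kappa$ holds and that, for each $w\in\{0,1\}^{k+1}$, there is a run throughout which $bit_0,\ldots,bit_k$ have the truth values $w(0),\ldots,w(k)$.

For a finite binary string $w$, put
$$C_w=\bigwedge_{k<|w|}\big(\kappa_k\to\text{“}bit_k(v_k)\text{ has truth value }w(k)\text{”}\big).$$

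(8) LEMMA:

(a) Let $\mathcal S$ and $\mathcal T$ be models of $\kappa$, let $\pi$ be a $\pi$-set satisfiable in $\mathcal S$, and let $w$ be an infinite binary sequence. Then $\pi\cup\{C_{w\restriction n}\mid n\in N\}$ is satisfiable in $\mathcal T$.

(b) For every $r\subseteq N$ there is a model $\mathcal M_r$ of $\kappa$ such that $\mathcal M_r\models\mu_n$ iff $n\in r$, and such that $C_w\wedge C_{w'}$ is satisfiable in $\mathcal M_r$ only if one of $w,w'$ extends the other.

*Proof:* (a) Let $g$ satisfy $\pi$ in $\mathcal S$, and let the free variables of $\pi$ be among $v_0,\ldots,v_m$. Take the greatest $k\le m$ with $\mathcal T\models\kappa_k$, and a run of $\mathcal T$ with values $w(0),\ldots,w(k)$. If there is no such $k$, take any run. Map $v_0,\ldots,v_m$ onto a set of consecutive points of the run, in the same order pattern as under $g$. For $j>m$ with $\mathcal T\models\kappa_j$, send $v_j$ to a point where $bit_j$ has value $w(j)$. Then every $C_{w\restriction n}$ holds.

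Any finite subset of $\mathcal T$ containing the consecutive points embeds in $\mathcal S$ so that they go to the corresponding values of $g$. This is because its other points lie to the left or right of all of them, and $\mathcal S$ has no endpoints. A counterexample to a member of $\pi$ in $\mathcal T$ would thus give one in $\mathcal S$.

(b) Let $\mathcal M_r$ have order type $\mathbb Z+n_0+\mathbb Z+n_1+\cdots$. Here the $n_i$ come from $\{3k+1,3k+2\mid k\in N\}\cup\{3n+3\mid n\in r\}$, and every finite sequence of these numbers occurs consecutively infinitely often. The blocks are exactly the finite summands, so $\mu_n$ holds iff $n\in r$.

Each copy of $\mathbb Z$ after the first is a run. Given $w\in\{0,1\}^{k+1}$, some such copy has as its next finite summands the numbers $3i+2-w(i)$, $i\le k$. The bits have values $w$ on that copy. So every $\kappa_k$ holds, and the last assertion follows. ■

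### 4.3 The class and its competence

Code $u=(u_0,\ldots,u_{n-1})\in N^n$ by the string $w(u)=0^{u_0}1\cdots0^{u_{n-1}}1$. One code extends another iff the same holds of the sequences coded.

(9) DEFINITION: $X^*$ consists of three kinds of formulas.

I. $Rv_0v_0\vee\varphi$, for neutral prenex $\varphi$.

II. For each $n\in N$, the following *$n$-formulas*, where $u$ ranges over sequences $u_0\succ\cdots\succ u_{n-1}$:
$$\begin{aligned}
\mathsf a_n&=\neg\chi_n\wedge(\eta_n\to\iota),\\
\mathsf a_n^+&=\mathsf a_n\wedge(\iota\to\nu_n),\\
\mathsf b_n&=\neg\chi_n\wedge(\kappa\to\neg\mu_n),\\
\mathsf c_u&=\neg\chi_n\wedge\Big(\kappa\to\bigwedge_{i<n}\mu_{u_i}\Big)\wedge C_{w(u)}.
\end{aligned}$$

III. $\iota\wedge(Rv_0v_0\to\varphi)$, for prenex $\forall$ formulas $\varphi$.

By (7)a, $X^*$ is decidable.

(10) PROPOSITION: Every solvable problem has a segmental $X^*$-type.

*Proof:* Let $\Pi$ be a tip-off family for $\mathbf P$, and let $\Pi'$ be given by (7)b. Apply (4) to $\Pi$ to get $Y$, and to $\Pi'$ to get a set $Y'$ of neutral formulas. If $W$ contains a model of $\kappa$, fix one, $\mathcal T$, and put $r=\{n\mid\mathcal T\models\mu_n\}$. Otherwise put $r=\emptyset$.

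The ordering $O$ has three parts. The first enumerates $\{Rv_0v_0\vee\varphi\mid\varphi\in Y'\}$. The last enumerates $\{\iota\wedge(Rv_0v_0\to\varphi)\mid\varphi\in Y\}$. The middle part has one $n$-formula for each $n$, chosen as follows.

- If $\prec$ well orders $r$, it lists the $\mathsf b_n$ with $n\notin r$, and then the $\mathsf a_n$ with $n\in r$ in the order $\prec$.
- Otherwise we fix an infinite descending sequence $f$ in $r$, and it lists the $\mathsf c_{f\restriction n}$, $n\in N$.

Let $e$ be an environment for $\mathcal S\in P$ and $h$, and let $k$ be sufficiently large. We find a segment $\mathbf s$ such that $satform(\mathbf s,e[k])$ selects $P$.

*Case 1: $\neg Rv_0v_0$ occurs in $e$.* Let $\mathbf s$ be the first part. Then $satform(\mathbf s,e[k])$ is equivalent to $Y'_h\cup\{e[k]\}$. It is true under $h$ and implies a member of $\Pi'$. If it implies a member of $\Pi$, it selects $P$. Otherwise, for some $n$, it is satisfiable only in copies of $\mathcal A_n$ and $\mathcal B_n$.

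If $\mathcal S\cong\mathcal B_n$, the data exclude $\mathcal A_n$ and we are done. If $\mathcal S\cong\mathcal A_n$, extend $\mathbf s$ through the $n$-formula. This excludes $\mathcal B_n$. All the added formulas are true in $\mathcal A_n$, because $\kappa$ fails there and any $\mathsf a_m$ added has $m\preceq n$.

*Case 2: $Rv_0v_0$ occurs in $e$.* Let $\mathbf s=O$. Then $satform(\mathbf s,e[k])$ is equivalent to $Y_h\cup\{e[k]\}$ together with some formulas of the middle part. By (4)b and (3)b it is satisfiable in no member of $W-P$. It remains to satisfy it somewhere in $W$.

If $\mathcal S\not\models\kappa$ then $h$ does so, since $\mathcal S$ has a loop. Suppose that $\mathcal S\models\kappa$, so that $\mathcal T$ exists. By (4)b and (8)a, $Y_h\cup\{e[k]\}$ is satisfiable in $\mathcal T$, jointly with all the $C_{w(f\restriction n)}$ if $f$ is in use. The other conjuncts in the middle part are sentences true in $\mathcal T$. ■

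### 4.4 The types

The empty problem has type $0$. Every other countable ordinal has the form $1+\lambda+l$, where $\lambda$ is zero or a limit and $l\in N$. So the next proposition completes the proof of Theorem (6).

Choose $r\subseteq N$ of order type $\lambda$ under $\prec$, and write $\mathcal M=\mathcal M_r$. Let $\mathcal M^j$ be $\mathcal M$ with $j$ new points, each related only to itself. Let $\mathbf P$ consist of the isomorphism classes of
$$\mathcal A_n,\quad\mathcal B_n,\quad\mathcal M\sqcup\mathcal A_n\quad(n\in r),\qquad\mathcal M^0,\ldots,\mathcal M^l.$$
We let each structure stand for its class.

(11) PROPOSITION: The segmental $X^*$-type of $\mathbf P$ is $1+\lambda+l$.

*Proof:* For the upper bound, let $\varphi_j$ say that there are no $j+2$ distinct, pairwise unrelated points. Thus $\mathcal M^i\models\varphi_j$ iff $i\le j$. List a valid formula of kind I, then the $\mathsf a_n^+$ for $n\in r$ in the order $\prec$, and then $\iota\wedge(Rv_0v_0\to\varphi_j)$ for $j<l$.

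- In environments for $\mathcal B_n$ or $\mathcal M\sqcup\mathcal A_n$, the data alone eventually select the right structure. So the first formula suffices.
- For $\mathcal A_n$, the data eventually leave only $\mathcal A_n$, $\mathcal B_n$ and $\mathcal M\sqcup\mathcal A_n$. The segment ending with $\mathsf a_n^+$ is true in the first and excludes the other two.
- For $\mathcal M^j$, use the whole list. The data eventually exclude all $\mathcal A_n$, all $\mathcal B_n$ and the $\mathcal M^i$ with $i<j$. They also refute the formulas built from $\varphi_i$, $i<j$. The remaining formulas are true in $\mathcal M^j$ and exclude its other rivals.

For the lower bound, let $O$ be drawn from $X^*$ and let $\Psi[\mathbf P,O]$ solve $\mathbf P$. Choose $\sigma$ containing $Rv_0v_0$, and a segment $\mathbf s$, such that $satform(\mathbf s,\sigma)$ selects $\mathcal M$. For $n\in r$, choose $\sigma_n$ containing $\neg Rv_0v_0$, and a segment $\mathbf s_n$, such that $satform(\mathbf s_n,\sigma_n)$ selects $\mathcal A_n$. We take $\sigma$ and $\sigma_n$ from environments for these structures.

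(12) $\mathbf s_n$ contains an $n$-formula. It contains no formula of kind III, and no $\mathsf a_m$ or $\mathsf a_m^+$ with $m\succ n$.

Formulas of kind I, and $m$-formulas with $m\ne n$, remain true in passing from $\mathcal A_n$ to $\mathcal B_n$. Formulas of kind III are never true in $\mathcal A_n$. Since $\mathcal B_n$ must be excluded, the first assertion follows. The formulas in the second assertion are unsatisfiable in $\mathcal A_n$. But they are consistent with $\sigma_n$, as is seen by adding to $\mathcal A_n$ a point related only to itself. So they cannot occur in $\mathbf s_n$.

(13) $\mathbf s_n\subseteq\mathbf s$.

Since $r$ has no greatest element, take $m\in r$ with $m\succ n$. Every formula of kind I or II other than $\mathsf a_m^+$ is true in $\mathcal M\sqcup\mathcal A_m$ under all assignments into $\mathcal M$. To exclude this structure, $\mathbf s$ must contain $\mathsf a_m^+$ or a formula of kind III. By (12), that formula lies beyond $\mathbf s_n$.

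(14) For all but finitely many $n\in r$, each $n$-formula in $\mathbf s$ is $\mathsf a_n$ or $\mathsf a_n^+$.

Formulas of kinds I and II are true in $\mathcal M^j$, for any $j\ge1$, under every assignment. They are therefore consistent with $\sigma$, so those in $\mathbf s$ are jointly satisfiable in $\mathcal M$. By (8)b, no $\mathsf b_n$ with $n\in r$ is among them. Also by (8)b, the $u$ with $\mathsf c_u\in\mathbf s$ are descending sequences in $r$ that form a chain under extension. Since $r$ is well ordered, this chain is finite.

By (12)–(14), for cofinitely many $n\in r$ the segment $\mathbf s_n$ contains some $t_n\in\{\mathsf a_n,\mathsf a_n^+\}$. By (12), the $t_n$ occur in the order $\prec$ and precede all formulas of kind III. So a subset of $O$ of type $\lambda$ precedes all formulas of kind III. If $O$ has infinitely many of the latter, we are done. Suppose it has finitely many.

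Choose $\tau_0\subset\cdots\subset\tau_l$, where $\tau_j$ begins an environment for $\mathcal M^j$ and some $h_j$. Make $\tau_j$ long enough that the scientist conjectures $\mathcal M^j$, and that it refutes every member of $O$ of kind III that is false under $h_j$. For $j\ge1$, every member of $O$ consistent with $\tau_j$ is then true under $h_j$.

For $j<l$, some member of $O$ is consistent with $\tau_j$ but not with $\tau_{j+1}$. Otherwise $h_{j+1}$ would satisfy $satform(O,\tau_j)$, and $\mathcal M^j$ could not be conjectured on $\tau_j$. These $l$ formulas are distinct, and they are of kind III. So $O$ has type at least $\lambda+l$, which equals $1+\lambda+l$ if $\lambda>0$.

Finally let $\lambda=0$. If $l=0$, it suffices that $O$ is nonempty. If $l>0$, the empty set selects nothing, so a further member of $O$ must be consistent with $\tau_l$. ■

## 5 Which problems have a discrete type

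Now let **Sym** be arbitrary again. Throughout this section, $X$ is any class of formulas closed under conjunction and disjunction with quantifier-free formulas. Examples are $\forall$, $\forall\exists$ and $\mathcal L_{form}$.

A false formula that is not universal may escape refutation forever. A discrete scientist can tolerate this only if earlier formulas keep supplying the right answer. This suggests admitting formulas in stages, much as Cantor–Bendixson stages are used to measure mind changes in [Luo & Schulte, 2006].

(15) DEFINITION: Let $\mathbf P$ be solvable.

(a) $\psi$ is *compatible* with $\sigma$ if $\sigma\wedge\psi$ is satisfiable in a member of $W$. It *survives* $e$ if it is compatible with every $e[k]$.

(b) A set $Z$ of formulas *covers* an environment $e$ for $P\in\mathbf P$ if each $e[k]$ is compatible with some member of $Z$ that selects $P$.

(c) $X_0=\emptyset$, and unions are taken at limits. $X_{\beta+1}$ is the set of $\psi\in X$ that select some $P\in\mathbf P$ and have this property: every environment for another member of $\mathbf P$ that $\psi$ survives is covered by $X_\beta$.

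The step from $X_\beta$ to $X_{\beta+1}$ is monotone, so the $X_\beta$ increase. The members of $X_{\beta+1}-X_\beta$ have *level* $\beta$.

The next proof shares an idea with that of MO's Lemma (52): a formula true under Nature's assignment cannot lead to a wrong conjecture.

(16) LEMMA: Let $\mathbf P$ be solvable and let $\rho$ be an ordinal. There is a well ordering $O$ of a subset of $X$, of type at most $\omega\cdot\rho$, such that for every environment $e$ for $P\in\mathbf P$ and cofinitely many $k$:

(a) $\Delta[\mathbf P,O](e[k])$ is $P$ or is undefined;

(b) it is $P$ if $X_\rho$ covers $e$.

*Proof:* Let $\Phi$ solve $\mathbf P$. Call a cell $c\in SEQ$ *good* if $\Phi(c)\in\mathbf P$ and some member of $X_\rho$ compatible with $c$ selects $\Phi(c)$. Let $\psi_c$ be such a formula of least level. Let $c^-$ be the shortest initial segment of $c$ such that $\Phi$ has value $\Phi(c)$ on all the initial segments from $c^-$ through $c$. Put
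$$\theta_c=c^-\to(c\wedge\psi_c).$$
Order the $\theta_c$ by the level of $\psi_c$, using type at most $\omega$ within each level. This is $O$.

Let $e$ be an environment for $\mathcal S\in P$ and $h$. Let $c_n$ be the true cell of length $n$, and let $m$ be least such that $\Phi(c_n)=P$ for all $n\ge m$. Let $\beta\le\rho$ be least such that $X_\beta$ covers $e$, with $\beta=\rho$ if there is none. Take $k$ so large that $e[k]$ includes $c_m$ and is incompatible with each of the finitely many $\psi_c$, $|c|<m$, that do not survive $e$.

We claim that if $\psi_c$ has level $\gamma<\beta$, then $e[k]\wedge\theta_c$ selects no proposition other than $P$. If $c^-$ is false under $h$, then $e[k]\wedge\theta_c$ is true under $h$ and the claim holds.

Otherwise $c^-=c_j$ for some $j$, and the minimality of $c^-$ gives $j\le m$. So $e[k]\wedge\theta_c$ is equivalent to $e[k]\wedge c\wedge\psi_c$, which can select only $\Phi(c)$. Suppose that $\Phi(c)\ne P$.

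- If $|c|\ge m$, then $\Phi(c\restriction m)=\Phi(c)\neq P$. Hence $c\restriction m\ne c_m$, and $c$ contradicts $e[k]$.
- If $|c|<m$, recall that $\psi_c\in X_{\gamma+1}$ and that $X_\gamma$ does not cover $e$. So $\psi_c$ does not survive $e$, and it is incompatible with $e[k]$.

In either case nothing is selected, and the claim is proved.

If $X_\rho$ does not cover $e$, the claim applies to all of $O$ and gives (a). Otherwise take $n\ge m$ such that $c_n$ includes every entry of $e[k]$. Since $X_\beta$ covers $e$, the cell $c_n$ is good and $\psi_{c_n}$ has level below $\beta$. Moreover $c_n^-=c_m$. So $e[k]\wedge\theta_{c_n}$ is equivalent to $c_n\wedge\psi_{c_n}$, which selects $P$. By the claim, no earlier formula yields a different conjecture. ■

For the converse, write $O=(\psi_\xi)_{\xi<\alpha}$. Say that $\xi$ is *active for $P$ at $\sigma$* if $\sigma\wedge\psi_\xi$ selects $P$. Write $\sigma\sqsubseteq\tau$ if every entry of $\sigma$ occurs in $\tau$. If $\xi$ is active for $P$ at $\sigma$, it remains so at every $\tau\sqsupseteq\sigma$ compatible with $\psi_\xi$.

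(17) LEMMA: Suppose that $O$ is drawn from $X$ and that $\Delta[\mathbf P,O]$ solves $\mathbf P$. For every $\beta$:

(a) if some $\xi<\omega\cdot\beta$ is active for $P$ at $\sigma$, then some member of $X_\beta$ compatible with $\sigma$ selects $P$;

(b) $X_\beta$ covers each environment for $\mathbf P$ on which the scientist cofinitely often uses an index below $\omega\cdot\beta$.

*Proof:* For each $\beta$, (a) implies (b). We prove (a) by induction. The zero and limit cases are immediate, so assume both parts for $\beta$, and suppose that an index below $\omega\cdot\beta+\omega$ is active for $P$ at $\sigma$.

Let $\xi$ be the least index active for $P$ at any $\tau\sqsupseteq\sigma$. If $\xi<\omega\cdot\beta$, the induction hypothesis applies. Otherwise let $J$ be the finite set of $\eta$ with $\omega\cdot\beta\le\eta<\xi$. Among the $\tau\sqsupseteq\sigma$ at which $\xi$ is active for $P$, choose one compatible with the fewest $\psi_\eta$, $\eta\in J$.

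We claim that no $\eta\in J$ is active at any $\tau'\sqsupseteq\tau$ compatible with $\psi_\xi$. Suppose otherwise. Take a full assignment to a member of $P$ that satisfies $\tau'\wedge\psi_\xi$, and an environment $e$ for it that extends $\tau'$. For all $k\ge|\tau'|$, $\xi$ is active for $P$ at $e[k]$. By the choice of $\tau$, $\psi_\eta$ is still compatible with $e[k]$, so $\eta$ is still active. The scientist therefore uses an index below $\xi$. By the minimality of $\xi$, she does not conjecture $P$. This contradicts her success.

Now $\tau\wedge\psi_\xi$ belongs to $X$, selects $P$, and is compatible with $\sigma$. Suppose it survives an environment $e$ for some $Q\ne P$ in $\mathbf P$. For large $k$ we have $\tau\sqsubseteq e[k]$, and $\xi$ is active for $P$ at $e[k]$. To conjecture $Q$ the scientist must use an index below $\xi$. By the claim, that index is below $\omega\cdot\beta$. By (b), $X_\beta$ covers $e$. Hence $\tau\wedge\psi_\xi\in X_{\beta+1}$. ■

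Lemmas (16)b and (17)b together give the characterization.

(18) THEOREM: Let $X$ be closed under conjunction and disjunction with quantifier-free formulas. For every problem $\mathbf P$ and ordinal $\rho$, the following are equivalent.

(a) The discrete $X$-type of $\mathbf P$ is defined and is at most $\omega\cdot\rho$.

(b) $\mathbf P$ is solvable and $X_\rho$ covers every environment for $\mathbf P$.

The existence of a type can also be expressed without ordinals.

(19) COROLLARY: $\mathbf P$ has a discrete $X$-type iff it is solvable and the following holds. Every nonempty set $V$ of environments for $\mathbf P$ contains an environment $e$, for $P$ say, such that each $e[k]$ is compatible with a member of $X$ that selects $P$ and survives no member of $V$ for another proposition.

*Proof:* If the type is defined, choose $e\in V$ covered by $X_\beta$ with $\beta$ as small as possible. Each member of $X_\beta$ lies in some $X_{\gamma+1}$ with $\gamma<\beta$, and $X_\gamma$ covers no member of $V$. So $e$ is as required.

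Conversely, since $X$ is countable, $X_\beta=X_{\beta+1}$ for some $\beta$. Let $V$ be the set of environments for $\mathbf P$ not covered by $X_\beta$. If $V$ were nonempty, the formulas supplied by the condition would lie in $X_{\beta+1}$ and would cover a member of $V$. So $V$ is empty, and (18) applies. ■

In two cases the first stage is enough. Case (a) below recovers MO's Lemma (52), together with their bound on discrete $\forall$-types. Case (b) applies whenever all the propositions are elementary classes, and also whenever $W$ is one. We write $MOD(T)$ for the class of models of $T$.

(20) COROLLARY: Let $\mathbf P$ be solvable, and suppose that either:

(a) $X=\forall$; or

(b) $X=\mathcal L_{form}$, and for each $P\in\mathbf P$ there is a theory $T$ with $P\subseteq MOD(T)\subseteq W$.

Then $\mathbf P$ has a discrete $X$-type iff, for all $P\in\mathbf P$, every $\sigma$ satisfiable in a member of $P$ is compatible with a member of $X$ that selects $P$. If defined, the type is at most $\omega$.

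*Proof:* Necessity follows from (18). For the rest, it suffices to show that if $\psi\in X$ implies $\sigma$ and selects $P$, then some member of $X_1$ does the same.

In case (a), by (2), $\psi$ survives only environments for $P$. So $\psi\in X_1$.

In case (b) we use the omitting types theorem [Chang & Keisler, 1990, Thm. 2.2.15] in the following form. Let $T'$ be a consistent theory and $\Pi$ a countable collection of sets of formulas, each in finitely many free variables. If every countable model of $T'$ realizes some member of $\Pi$, then there are $\pi\in\Pi$ and $\theta$ consistent with $T'$ such that $T'\cup\{\theta\}\models\pi$.

Let $T'$ be $T$ plus the existential closure of $\psi$, and let $\Pi$ be a tip-off family. All models of $T'$ lie in $P$, so the theorem gives $\pi$ and $\theta$, and $\pi$ selects $P$. Rename their free variables away from those of $\psi$. Then $\theta\wedge\psi$ selects $P$, and every assignment satisfying it in a member of $W$ satisfies $\pi$. If it survives an environment $e$ for $\mathbf P$, then by (2) $\pi$ is true under the assignment underlying $e$. So $e$ is for $P$. Hence $\theta\wedge\psi\in X_1$. ■

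## 6 Transfinite discrete types

By (20) and MO's Proposition (70), discrete $\forall$-types and $\exists\forall$-types never exceed $\omega$. At $\forall\exists$ the bound fails completely.

(21) THEOREM: Suppose that **Sym** consists of a binary predicate. For every countable ordinal $\alpha$ there is a solvable problem, whose propositions are isomorphism classes, with discrete $\forall\exists$-type and discrete $\mathcal L_{form}$-type both equal to $\alpha$.

Our structures will be told apart by $\pi$-sets that no single formula can replace. They are disjoint unions of the following directed graphs.

- For $x\in\{0,1\}^N$, $G_x$ has points $a_0,a_1,\ldots$ and a loop at $a_0$. For each $i$, it has an arrow from $a_i$ to $a_{i+1}$ if $x(i)=0$, and the reverse arrow if $x(i)=1$.
- $K_m$ is a directed cycle of length $m+3$.
- $K_m^+$ is $K_m$ with one new point, and one arrow from the cycle to that point.
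- $L$ is a directed cycle of length $2$.

Choose a countable $D\subseteq\{0,1\}^N$ such that each sentence true in some $G_x$ is true in some $G_d$, $d\in D$. For $I\subseteq N$ and $j\in N$, let $\mathcal H(I,j)$ consist of denumerably many copies of every $G_d$ ($d\in D$) and every $K_m^+$, one copy of $K_m$ for each $m\in I$, and $j$ copies of $L$.

(22) LEMMA: Let $I\subseteq I'$ and $x,x'\in\{0,1\}^N$. If $\psi$ is satisfiable in $\mathcal H(I,j)\sqcup G_x$, then there is an environment $e$ for $\mathcal H(I',j)\sqcup G_{x'}$ such that every $e[k]\wedge\psi$ is satisfiable in $\mathcal H(I,j)\sqcup G_x$.

*Proof:* Write $\mathcal H=\mathcal H(I,j)$ and $\mathcal H'=\mathcal H(I',j)$, so that $\mathcal H\subseteq\mathcal H'$. Let $\bar a$ be a finite tuple from $\mathcal H$.

First, $\mathcal H$ is an elementary substructure of $\mathcal H\sqcup G_x$. Given $q$, there are only finitely many inequivalent sentences of quantifier rank at most $q$. So some $G_d$, $d\in D$, agrees with $G_x$ on all of them. By the usual Ehrenfeucht–Fraïssé argument for disjoint unions, $(\mathcal H\sqcup G_x,\bar a)$ and $(\mathcal H\sqcup G_d,\bar a)$ agree up to rank $q$. The latter is isomorphic to $(\mathcal H,\bar a)$. In the same way, $\mathcal H'$ is an elementary substructure of $\mathcal H'\sqcup G_{x'}$.

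Second, $\mathcal H'$ embeds in $\mathcal H$ by a map fixing $\bar a$. For each $m\in I'-I$, shift the copies of $K_m^+$ that miss $\bar a$ so as to free one of them, and send $K_m$ into it.

By the first fact, some $\bar a$ satisfies $\psi$ in $\mathcal H$. Extend this assignment of the free variables of $\psi$ to a full assignment to $\mathcal H'\sqcup G_{x'}$, and let $e$ be an environment for it. Existentially quantify the variables of $e[k]$ that are not free in $\psi$. The resulting formula holds of $\bar a$ in $\mathcal H'$ by the first fact, and hence in $\mathcal H$ by the second. So $e[k]\wedge\psi$ is satisfiable in $\mathcal H$, and therefore in $\mathcal H\sqcup G_x$. ■

*Proof of Theorem (21):* For $\alpha=0$ take the empty problem. Otherwise one of two cases holds.

- $\alpha=\omega\cdot\rho$ with $\rho$ a limit. Put $n=1$.
- $\alpha=\omega\cdot\delta+n$ with $1\le n\le\omega$. Put $\rho=\delta+1$.

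Choose distinct numbers $m(\beta)$ for $\beta\le\rho$, and distinct $x_\beta\notin D$ for $\beta<\rho$. Put $I_\beta=\{m(\gamma)\mid\beta<\gamma\le\rho\}$. Let $\mathbf P$ consist of the isomorphism classes of
$$\mathcal S_{\beta,j}=\mathcal H(I_\beta,j)\sqcup G_{x_\beta}\qquad(\beta<\rho,\ j<n).$$

*Solvability.* Consider the $\pi$-sets that say three things:

- a given variable names a point with a loop;
- for each $i$, every path of $i$ edges from that point through distinct points is oriented according to $x_\beta\restriction i$;
- certain variables list $j$ copies of $L$, and there are no more than $j$ copies.

Every full assignment to $\mathcal S_{\beta,j}$ satisfies one of these sets. None of them is satisfiable in another $\mathcal S_{\gamma,i}$. So the classes are distinct, and $\mathbf P$ is solvable by (3).

*Upper bound.* Let $X=\forall\exists$. Let $bare_m(\bar y)$ be the $\forall$ formula saying that $\bar y$ lists a directed cycle of length $m+3$ with no arrow to any other point. Then $bare_{m(\beta)}$ is satisfiable in $\mathcal S_{\gamma,i}$ iff $\gamma<\beta$. Put
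$$\zeta_{\beta,j}=\neg\exists\bar y\,bare_{m(\beta)}(\bar y)\wedge\text{“there are at most $j$ copies of $L$”},$$
and consider the $\forall\exists$ formulas
$$\zeta_{\beta,j}\wedge bare_{m(\beta+1)}(\bar y)\wedge\text{“$\bar z$ lists $j$ copies of $L$”},$$
where $\bar y,\bar z$ are made up of distinct variables.

Each such formula selects $\mathcal S_{\beta,j}$. By (2), applied to its universal conjuncts, it survives an environment for $\mathcal S_{\gamma,i}$ only if $\gamma\le\beta$ and $i=j$. With $\bar y,\bar z$ fresh, it is compatible with any given data for $\mathcal S_{\beta,j}$. By induction on $\beta$, these formulas lie in $X_{\beta+1}$, and $X_{\beta+1}$ covers all environments for each $\mathcal S_{\beta,j}$. By (18), the discrete $\forall\exists$-type is at most $\omega\cdot\rho$. This equals $\alpha$ unless $\rho=\delta+1$ and $n$ is finite.

In that remaining case, take the ordering $O_0$ that (16) supplies for the ordinal $\delta$, and append $\zeta_{\delta,0},\ldots,\zeta_{\delta,n-1}$. By (16)b, $O_0$ handles all $\mathcal S_{\beta,j}$ with $\beta<\delta$. In an environment $e$ for $\mathcal S_{\delta,j}$, by (16)a, $O_0$ eventually gives the right conjecture or none. Eventually, too, the $\zeta_{\delta,i}$ with $i<j$ are refuted and $e[k]\wedge\zeta_{\delta,j}$ selects $\mathcal S_{\delta,j}$. So the type is at most $\omega\cdot\delta+n$.

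*Lower bound.* Now let $X=\mathcal L_{form}$. We show by induction on $\beta$ that no member of $X_\beta$ selects $\mathcal S_{\beta,j}$. Suppose that $\psi\in X_{\gamma+1}$ does, where $\gamma<\beta$. Since $I_\beta\subseteq I_\gamma$, (22) shows that $\psi$ survives an environment for $\mathcal S_{\gamma,j}$. Then $X_\gamma$ covers that environment. So a member of $X_\gamma$ selects $\mathcal S_{\gamma,j}$, contrary to the induction hypothesis.

Let $\Delta[\mathbf P,O]$ solve $\mathbf P$. By (17)a, every index that is ever active for $\mathcal S_{\beta,j}$ is at least $\omega\cdot\beta$. If $\rho$ is a limit, $O$ thus has type at least $\omega\cdot\rho$.

If $\rho=\delta+1$, we count as in MO's Proposition (40). Since $\mathcal S_{\delta,j}$ embeds in $\mathcal S_{\delta,j+1}$, there are nested data $\sigma_j$, $j<n$, on which the scientist conjectures $\mathcal S_{\delta,j}$. An index active for one proposition is never active for another on extended data. So she uses $n$ distinct indices, all at least $\omega\cdot\delta$, and $O$ has type at least $\omega\cdot\delta+n$.

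Since the $\mathcal L_{form}$-type is at most the $\forall\exists$-type, both equal $\alpha$. ■

Taking $\delta=n=1$ gives a problem of type $\omega+1$ that involves just two structures up to isomorphism.

## 7 Concluding remarks

The bound $\omega$ holds for segmental induction on any class of $\forall$ formulas that generates all of them by conjunction. It also holds for discrete induction on elementary propositions, whenever that method succeeds. Without these hypotheses, both methods can require every countable length. No greater length is possible, since there are only countably many formulas.

Two questions remain. Our class $X^*$ contains formulas that are not universal, and we do not know whether a class of $\forall$ formulas can satisfy Theorem (6). MO also hoped that a class with a rich range of types might be natural enough to measure the difficulty of problems. Theorem (6) settles existence for one binary predicate, and Theorem (5) eliminates many candidates, but the search for a natural class is still open.
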